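# Constraint nondegeneracy in least squares correlation matrix calibration with fixed bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local convergence theorems for Newton-type calibration methods assume constraint nondegeneracy. This property is generic when the constraints may be perturbed, but in calibration they are fixed by the user. Assuming that a positive definite feasible matrix exists, we ask whether it holds for almost every target matrix. It does whenever the rank of the solution is at least $d_i+d_j-1$ for every active off-diagonal entry $(i,j)$, where $d_i$ counts such entries in row $i$. This threshold is sharp. Under a quantitative rank condition, Gaussian noise in the target alone makes the Newton matrix polynomially well conditioned with high probability. For a common bound $|X_{ij}|\le\rho$, we determine all patterns that give nondegeneracy for almost every $\rho$ and target. When all off-diagonal entries are bounded, we locate the dimension at which degeneracy sets in, to within two, for all but countably many $\rho<1/7$.

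*Keywords:* correlation matrix, constraint nondegeneracy, semismooth Newton method, genericity.

## 1. Introduction

Let $\Gamma$ be a graph on $\{1,\dots,n\}$ and let $G$ belong to the space $\mathcal S^n$ of symmetric matrices. We study the calibration problem

$$
\begin{aligned}
\min_{X\in\mathcal S^n}\quad&\tfrac12\|X-G\|^2\\
\text{s.t.}\quad&X_{ii}=1,\quad i=1,\dots,n,\\
&l_{ij}\le X_{ij}\le u_{ij},\quad ij\in\Gamma,\\
&X\succeq0.
\end{aligned}\tag{1}
$$

Bounds may be infinite, and a pair with $l_{ij}=u_{ij}$ counts as one equality. Write the linear constraints as $\langle A_s,X\rangle=b_s$ for $s\in\mathcal P$ and $\langle A_s,X\rangle\ge b_s$ for $s\in\mathcal Q$, with $A_s=\pm\frac12(e_ie_j^T+e_je_i^T)$. The dual problem is

$$
\min\ \theta(y)=\tfrac12\|\Pi(\mathcal A^*y+G)\|^2-b^Ty\quad\text{s.t.}\quad y_{\mathcal Q}\ge0,\tag{2}
$$

where $\mathcal A^*y=\sum_s y_sA_s$ and $\Pi$ is the projection onto the positive semidefinite cone.

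Qi and Sun [17] solved (2) by a semismooth Newton method when $\Gamma$ has no edges. Bounds are handled by the smoothing Newton method of Gao and Sun [10] and the projected semismooth Newton method of Li and Li [14]. The quadratic rate in [14, Theorem 3.3] has two hypotheses: constraint nondegeneracy and strict complementarity. By [14, Lemma 3.2], the first holds exactly when $V_{JJ}\succ0$ for all

$$V\in\hat\partial^2\theta(y^*):=\mathcal A\,\partial\Pi(\mathcal A^*y^*+G)\,\mathcal A^*,$$

where $y^*$ solves (2) and $J$ indexes the constraints active at the solution $X^*$ of (1).

Nondegeneracy is automatic when $\Gamma$ has no edges [17], and for strictly feasible equality constraints on a chordal graph [16]. It is also generic when the constraint data vary [1,15]. However, the bounds in (1) are typically zeros or a common round number, and only $G$ is noisy. Bolte, Daniilidis and Lewis [3] showed that a generic objective over a fixed convex semialgebraic set gives partial smoothness and a geometric form of strict complementarity. These properties do not imply nondegeneracy. Degenerate projection problems are studied in [7,11].

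This leaves the following question: *with the constraints held fixed, do the hypotheses of [14] hold for almost every $G$?* The answer depends on how the rank of $X^*$ compares with the degrees in $\Gamma$. Under Assumption 1 below, we prove the following results.

- For almost every $G$, both hypotheses hold if $\operatorname{rank}X^*\ge d_i+d_j-1$ on every active edge, where $d_i$ is the active degree. The threshold is sharp for all degrees $d_i,d_j\ge2$ (Theorem 3.1 and Proposition 3.2).
- If $G$ has Gaussian noise and $3\Delta+3$ eigenvalues of $X^*$ are bounded away from zero, where $\Delta$ is the maximum degree of $\Gamma$, then $V_{JJ}$ is polynomially well conditioned outside an event of small probability (Theorem 3.4).
- If $|X_{ij}|\le\rho<1/7$ is imposed on all pairs, degeneracy occurs on an open set of targets once $n\ge3\lceil(1+1/\rho)/2\rceil$. Apart from countably many $\rho$, this is sharp to within two (Theorem 4.2).
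- With a common bound, nondegeneracy holds for almost every $(\rho,G)$ exactly when each block of $\Gamma$ is a vertex, an edge, an odd cycle or $K_4$ (Theorem 4.3).

We combine dimension counting in the spirit of [3] with the second-order stress test of rigidity theory [6]. The link between stresses and nondegeneracy is described in [13]. The closest relative of Theorem 3.1 concerns the variety defined by $x_i^Tx_j=0$ for $ij\in\Gamma$, with vectors of dimension $r$. Conca and Welker [5] studied when it is a complete intersection and found obstructions from complete bipartite graphs. Kapon [12] proved that $r\ge\Delta+k-1$ suffices for $k$-degenerate graphs; see also [20]. Those results concern zero inner products, whereas (1) allows nonzero values and inequalities.

Section 2 describes solutions for generic targets. Section 3 proves the rank conditions, and Section 4 treats common bounds.

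As for notation, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_2$ is the spectral norm. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We write $e$ and $E$ for a vector and a matrix of ones, and put $\nu=\dim\mathcal S^n$. Open sets are understood to be nonempty.

## 2. Solutions for generic targets

This section gives one tool for proving generic nondegeneracy and one for disproving it. The following assumption is in force throughout.

**Assumption 1.** All finite bounds lie in $(-1,1)$, and the feasible set $\mathcal F$ of (1) contains a positive definite matrix.

Let $X\in\mathcal F$ have rank $r$. Write $X=RR^T$, where $R\in\mathbb R^{n\times r}$ has rows $x_i^T$, and let the columns of $K$ be a basis of $\ker X$. An edge $ij$ is *active* if $X_{ij}\in\{l_{ij},u_{ij}\}$. In that case $x_i$ and $x_j$ are linearly independent.

A *stress* at $X$ is a symmetric matrix $Y$, supported on the diagonal and the active edges, with $YX=0$. In its standard dual form [1,13], constraint nondegeneracy says that the only stress is zero. Equivalently, the matrices $A_sR$ of the active constraints are linearly independent.

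Define

$$L(X)=\{H\in\mathcal S^n:\ H\text{ vanishes on the diagonal and the active edges},\ K^THK=0\}.$$

The condition $K^THK=0$ means that $H=RD^T+DR^T$ for some $D$.

By Assumption 1 and [18, Corollary 23.8.1], the normal cone $N(X)$ of $\mathcal F$ at $X$ consists of the matrices $-\mathcal A^*y-S$ such that

$$y\text{ is supported on the active constraints},\quad y_{\mathcal Q}\ge0,\quad S\succeq0,\quad SX=0.\tag{3}$$

Thus $N(X)$ spans $L(X)^\perp$. The pair $(X,y)$ solves (1) and (2) exactly when (3) holds with

$$X-G=\mathcal A^*y+S.\tag{4}$$

Strict complementarity means that $y_s>0$ for each active inequality.

**Lemma 2.1.**

(a) *For almost every $G$, the solution $X$ of (1) has a strictly complementary dual solution, and every stress $Y$ at $X$ satisfies*

$$\langle Y,DD^T\rangle=0\quad\text{whenever}\quad RD^T+DR^T\in L(X).\tag{5}$$

(b) *Let $M\subseteq\mathcal F$ be a nonempty semialgebraic set with $\dim L(X)\le\dim M$ for all $X\in M$. Then the solution of (1) lies in $M$ for an open set of targets.*

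**Proof.** We use standard properties of semialgebraic dimension [2]. For semialgebraic $M\subseteq\mathcal F$, the map $(X,Z)\mapsto X+Z$ is a semialgebraic bijection from

$$\{(X,Z):X\in M,\ Z\in N(X)\}\tag{6}$$

onto the set of targets whose solution lies in $M$. The fibre over $X$ has dimension $\nu-\dim L(X)$. Under the hypothesis of (b), the image therefore has dimension $\nu$ and so has interior points.

For (a), partition $\mathcal F$ into finitely many semialgebraic $C^2$ manifolds $M$ on which the rank, the active constraints and $\dim L(X)$ are constant. A $C^2$ curve $X(t)$ in $M$ with $X(0)=X$ factors near $t=0$ as $R(t)R(t)^T$, where

$$R(t)=X(t)C\,(C^TX(t)C)^{-1/2},\qquad C=R(R^TR)^{-1},\qquad R(0)=R.$$

Hence the tangent space of $M$ at $X$ lies in $L(X)$.

If $\dim M<\dim L(X)$, the set (6) has dimension less than $\nu$. For every $M$, the same is true of the part of (6) where $Z$ is on the relative boundary of $N(X)$. Discard the corresponding null set of targets.

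For a remaining target, $G-X$ is in the relative interior of $N(X)$. A linear map takes the relative interior of a convex set onto that of its image. So (4) holds with $(y,S)$ in the relative interior of the cone (3), which gives strict complementarity.

Moreover, the tangent space now equals $L(X)$. Given $D$ as in (5), choose a curve in $M$ with $X'(0)=RD^T+DR^T$. Multiplication by $K^T$ gives $K^TR'(0)=K^TD$. The function $\langle Y,X(t)\rangle$ is constant. Since $YR=0$, its second derivative at zero is $2\langle Y,R'(0)R'(0)^T\rangle$. As $Y$ has the form $K\widetilde YK^T$, this proves (5). $\square$

## 3. Nondegeneracy analysis

We first show that (5) is incompatible with a nonzero stress when the rank is large. We then give a quantitative version.

**Theorem 3.1.** *Fix the constraints of (1). The following holds for almost every $G$. Let $d_i$ be the number of edges at $i$ that are active at $X^*$. If*

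$$\operatorname{rank}X^*\ge d_i+d_j-1\quad\text{for every active edge }ij,\tag{7}$$

*then $X^*$ is nondegenerate, and the dual solution is unique and strictly complementary.*

**Proof.** Take $G$ as in Lemma 2.1(a), and suppose that $Y\ne0$ is a stress at $X^*=RR^T$. The rows of $R$ are nonzero, so $Y$ is not diagonal. Choose an edge with $Y_{ij}\ne0$.

For $v\in\{i,j\}$, let $U_v\subseteq\mathbb R^r$ be the orthogonal complement of the span of $x_v$ and all $x_k$ with $vk$ active. Row $v$ of $YR=0$ is a nontrivial relation among these $d_v+1$ vectors. Therefore $\dim U_v\ge r-d_v$.

For $\xi\in U_i$ and $\eta\in U_j$, put $D=e_i\xi^T\pm e_j\eta^T$. Then $RD^T+DR^T$ vanishes on the diagonal and the active edges. By (5),

$$Y_{ii}\|\xi\|^2\pm2Y_{ij}\,\xi^T\eta+Y_{jj}\|\eta\|^2=0$$

for both signs. Hence $U_i\perp U_j$. Both spaces are also orthogonal to the independent vectors $x_i,x_j$, so

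$$(r-d_i)+(r-d_j)+2\le r.$$

This contradicts (7).

If $y,y'$ are dual solutions, then $\mathcal A^*(y-y')$ is a stress by (3) and (4). Thus $y=y'$, and Lemma 2.1(a) gives strict complementarity. $\square$

**Proposition 3.2.** *Let $\Gamma=K_{p,q}$ with $p,q\ge2$, and let all bounds be zero. For an open set of targets, $X^*$ is degenerate and has rank $p+q-2=d_i+d_j-2$.*

**Proof.** The feasible matrices are block diagonal, with correlation matrices of orders $p$ and $q$ as blocks. Let $M$ consist of those whose blocks are singular and close to $(pI-E)/(p-1)$ and $(qI-E)/(q-1)$. Each block has a simple zero eigenvalue with a positive eigenvector. Extend these vectors by zeros to $\alpha,\beta\in\mathbb R^{p+q}$.

Then $\alpha\beta^T+\beta\alpha^T$ is a nonzero stress. By the implicit function theorem, $\dim M=\binom p2+\binom q2-2$. This equals $\dim L(X)$, since $L(X)$ is cut out of the block diagonal matrices with zero diagonal by $\alpha^TH\alpha=\beta^TH\beta=0$. Apply Lemma 2.1(b). $\square$

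**Remark 1.** The null set in Theorem 3.1 is needed. Take $p=q=2$ above, add isolated vertices, and append an identity block. The resulting matrix is degenerate and has rank $n-2$, and it is the solution when used as the target.

Condition (7) can sometimes be verified before solving the problem.

**Corollary 3.3.** *Suppose $l_{ij}\le0\le u_{ij}$ on all edges. Nondegeneracy and strict complementarity hold for almost every $G$ with unit diagonal that satisfies $(2\Delta-2)\lambda_1(G)<n$.*

**Proof.** Changing the diagonal of $G$ affects only the multipliers of the diagonal constraints. So Theorem 3.1 holds for almost every $G$ with unit diagonal. Since $I\in\mathcal F$, we have $\langle G-X^*,I-X^*\rangle\le0$. Together with $\operatorname{tr}G=\operatorname{tr}X^*=n$, this gives

$$\|X^*\|^2\le\langle G,X^*\rangle\le n\lambda_1(G).\tag{8}$$

Thus $\operatorname{rank}X^*\ge n^2/\|X^*\|^2\ge n/\lambda_1(G)>2\Delta-2$. $\square$

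**Remark 2.** Random targets with entries in $[-1,1]$ are among the tests in [14]. For independent uniform off-diagonal entries, $\lambda_1(G)=(2/\sqrt3+o(1))\sqrt n$ in probability [9]. Both hypotheses of [14, Theorem 3.3] then hold with probability tending to one, for any prescribed pattern with $\Delta\le0.43\sqrt n$ and any prescribed bounds with $l_{ij}\le0\le u_{ij}$.

The next theorem is a smoothed analysis in the sense of [19], with no perturbation of the constraints. We have not optimized the exponent.

**Theorem 3.4.** *Let $\kappa\ge n\ge3\Delta+3$, and suppose that some $X_0\in\mathcal F$ satisfies $X_0\succeq I/\kappa$. Let $G=\bar G+\sigma W$, where $\bar G$ is fixed, $\sigma\ge1/\kappa$, and $W$ is standard Gaussian in $\mathcal S^n$. With probability at least $1-1/\kappa$, the conditions*

$$\|G\|\le\kappa,\qquad\lambda_{3\Delta+3}(X^*)\ge1/\kappa\tag{9}$$

*imply that $\kappa^{-80}I\preceq V_{JJ}\preceq I$ for all $V\in\hat\partial^2\theta(y^*)$.*

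**Proof.** Write $X=X^*$. Let $\Gamma_v$ consist of $v$ and its neighbours in $\Gamma$. Let $\mu$ be the least eigenvalue among all principal submatrices $X_{\Gamma_v\Gamma_v}$.

*Step 1: reduction to $\mu$.* Suppose $\|G\|\le\kappa$. By (3), $\langle\mathcal A^*y,X_0-X\rangle\ge0$. Hence (4) yields

$$\kappa^{-1}\operatorname{tr}S\le\langle S,X_0\rangle\le\langle X-G,X_0-X\rangle\le\tfrac14\|X_0-G\|^2\le\kappa^2.$$

So $S$ and $\mathcal A^*y+G=X-S$ both have spectral norm at most $\kappa^3$.

At a nonsingular $Z$, the derivative $\Pi'(Z)$ acts in an eigenbasis as entrywise multiplication by $(\lambda_i^++\lambda_j^+)/(|\lambda_i|+|\lambda_j|)$; see [17]. Consequently

$$\operatorname{tr}(H\,\Pi(Z)H)/\|Z\|_2\le\langle H,\Pi'(Z)H\rangle\le\|H\|^2.$$

Limits and convex combinations extend these bounds to $\partial\Pi(X-S)$.

Take $H=\mathcal A^*h$ with $h$ supported on $J$. Then $\|h\|^2/2\le\|H\|^2\le\|h\|^2$. Column $v$ of $H$ is supported on $\Gamma_v$, so $\operatorname{tr}(HXH)\ge\mu\|H\|^2$. It follows that

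$$\frac{\mu}{2\kappa^3}I\preceq V_{JJ}\preceq I.$$

Put $\varepsilon=\kappa^{-38}$, and call $G$ *bad* if (9) holds and $\mu\le\varepsilon^2$. It suffices to show that $G$ is bad with probability at most $1/\kappa$.

*Step 2: covering the bad targets.* For each $v$, fix an $(\varepsilon/\sqrt n)$-net of the unit vectors supported on $\Gamma_v$, with at most $(3\sqrt n/\varepsilon)^{\Delta+1}$ points. Since $\|X\|_2\le n$, a bad target has a net point $\beta$ with $\|X^{1/2}\beta\|\le2\varepsilon$. Hence

$$\|X\beta\|\le2\sqrt n\,\varepsilon.\tag{10}$$

Fix $i=i(\beta)$ with $|\beta_i|\ge n^{-1/2}$, and put $k=2\Delta+2$.

The span of the leading $3\Delta+3$ eigenvectors of $X$ contains a $k$-dimensional subspace of vectors vanishing on $\Gamma_i$. In a basis matrix of this subspace, choose a set $\Lambda$ of $k$ rows whose minor has largest modulus. Then $\Lambda\cap\Gamma_i=\emptyset$. By Cramer's rule, the matrix that recovers a vector $w$ of the subspace from $w_\Lambda$ has entries of modulus at most one. Thus, for every $h$ supported on $\Lambda$, there are $w,z$ with

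$$w=Xz,\quad w_{\Gamma_i}=0,\quad w_\Lambda=h_\Lambda,\quad\|w\|\le\kappa\|h\|,\quad\|z\|\le\kappa^2\|h\|.\tag{11}$$

Let $\mathcal B(\beta,\Lambda)$ be the semialgebraic set of targets with $\|G\|\le\kappa$ whose solution has properties (10) and (11). These sets cover the bad targets. Their number is at most

$$n(3\sqrt n/\varepsilon)^{\Delta+1}n^k\le\kappa(\kappa^4/\varepsilon)^{\Delta+1}.$$

*Step 3: each set has small slices.* Suppose that $G$ and $G'=G+\beta h^T+h\beta^T$ both lie in $\mathcal B(\beta,\Lambda)$, with $h$ supported on $\Lambda$. Let primes denote quantities belonging to $G'$. Firm nonexpansiveness of the projection onto $\mathcal F$ and (10) give

$$\|X'-X\|^2\le2h^T(X'-X)\beta\le8\sqrt n\,\varepsilon\|h\|.\tag{12}$$

Choose $w,z$ as in (11). Row $i$ of $\mathcal A^*(y'-y)$ annihilates $w$. Also $Sw=0$ and $S'w=S'(X-X')z$. By (4),

$$\beta_i\|h\|^2=e_i^T(G'-G)w=e_i^T(X'-X)w+e_i^TS'(X'-X)z.$$

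Therefore $\|h\|\le2\sqrt n\,\kappa^5\|X'-X\|$. With (12), this gives

$$\|G'-G\|\le2\|h\|\le64\kappa^{12}\varepsilon.$$

The matrices $\beta h^T+h\beta^T$ form a $k$-dimensional space. Every slice of $\mathcal B(\beta,\Lambda)$ parallel to it lies in a cube of side $64\kappa^{12}\varepsilon$. Conditioning on the orthogonal component of $G$, and using $\kappa\ge3$, we obtain

$$\Pr\{G\in\mathcal B(\beta,\Lambda)\}\le\left(\frac{64\kappa^{12}\varepsilon}{\sigma\sqrt{2\pi}}\right)^k\le(\kappa^{16}\varepsilon)^{2\Delta+2}.$$

The total probability is at most $\kappa(\kappa^{36}\varepsilon)^{\Delta+1}\le1/\kappa$. $\square$

**Remark 3.** Suppose $I\in\mathcal F$, and let $G_1$ be $G$ with its diagonal replaced by ones. The eigenvalues of $X^*$ that are at least $1/2$ have sum at least $n/2$. By (8), there are at least $n/(4\lambda_1(G_1))$ of them. So the second condition in (9) holds if $(12\Delta+12)\lambda_1(G_1)\le n$.

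## 4. Problems with a common bound

We now drop the rank condition and take $u_{ij}=-l_{ij}=\rho\in(0,1)$ on all edges. Assumption 1 holds because $I\in\mathcal F$. Put

$$\tau=1+1/\rho,\qquad m=\lceil\tau/2\rceil\ge2.$$

Call a feasible matrix $X$ *rigid* if $L(X)=\{0\}$. By Lemma 2.1(b), a rigid matrix is the solution for an open set of targets.

### (a) A rigid degenerate matrix

Starting from $T=0$ of order $m$, raise the diagonal entries $t_i$ from $0$ to $2$, one at a time. Then $\lambda_1(2E-T)$ decreases from $2m$ to $2m-2$. Stop when it equals $\tau$, and set

$$\gamma=\sum_{i=1}^m\frac2{\tau-t_i},\qquad\text{so that}\qquad1\le\frac{2m}\tau\le\gamma\le\frac{2m}{\tau-2}.\tag{13}$$

Call a symmetric matrix *admissible* if it has unit diagonal, entries in $[-1,1]$, and at most one symmetric pair of entries different from $\pm1$. The following construction deforms the extremal configuration of Bukh and Cox [4].

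**Lemma 4.1.** *Let $C$ be admissible of order $k$. Suppose that $C+\gamma E$ is irreducible and has largest eigenvalue $\tau$. Then*

$$X=\rho(\tau I-B),\qquad B=\begin{pmatrix}E&T-E&E\\T-E&E&E\\E&E&C\end{pmatrix},$$

*is feasible for $\Gamma=K_{2m+k}$, has nullity two, and is rigid and degenerate.*

**Proof.** The linear constraints hold by inspection. On vectors $(z,-z,0)$, the matrix $B$ acts as $2E-T$. On the orthogonal complement, $\tau I-B$ is represented by

$$\begin{pmatrix}\tau I-T&-\sqrt2E\\-\sqrt2E&\tau I-C\end{pmatrix}.$$

Its first block is positive definite, with Schur complement $\tau I-C-\gamma E$. By the Perron–Frobenius theorem, $X\succeq0$ and its kernel is spanned by

$$f=(\alpha,-\alpha,0),\qquad g=(w,w,p).$$

Here $\alpha$ and $p$ are the positive Perron vectors of $2E-T$ and $C+\gamma E$, and $w=(e^Tp)(\tau I-T)^{-1}e$.

There is at most one inactive edge of the form $\{i,m+i\}$ and at most one in the last diagonal block. All other edges are active. The matrix $fg^T+gf^T$ vanishes at both positions, so it is a nonzero stress. Any $H\in L(X)$ is supported on these positions. The equation $f^THf=0$ makes the first entry zero, and then $g^THg=0$ makes the second zero. $\square$

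### (b) Bounds on all entries

A *Seidel matrix* is a symmetric matrix with zero diagonal and all other entries $\pm1$.

**Theorem 4.2.** *Let $\Gamma=K_n$.*

(i) *If $n<3\tau/2$ and $1/\rho$ is not an eigenvalue of a Seidel matrix of order at most $n$, then $X^*$ is nondegenerate for every $G$.*

(ii) *If $\rho<1/7$ and $n\ge3\lceil\tau/2\rceil$, then $X^*$ is degenerate for an open set of targets.*

**Proof.** (i) Bukh and Cox [4] proved that among any $n$ unit vectors in $\mathbb R^{n-2}$, two have inner product of modulus at least $3/(2n-3)$. Hence $n<3\tau/2$ forces every feasible matrix to have nullity at most one. A nonzero stress is then a multiple of $\beta\beta^T$ with $X\beta=0$. All pairs in the support of $\beta$ are active. The corresponding principal submatrix is singular and equals $I-\rho\Sigma$ for a Seidel matrix $\Sigma$, which was excluded.

(ii) Now $m\ge5$. We claim that whenever $m\le k<2m$ and $1\le c\le m/(m-2)$, there is an admissible $C$ of order $k$ such that $C+cE$ is irreducible and $\lambda_1(C+cE)=\tau$.

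Start from $C=2I-E$ and raise its off-diagonal pairs to $1$ one at a time, beginning with the first row. Initially

$$\lambda_1(C+cE)=2+k(c-1)\le6+\frac6{m-2}\le8<\tau.$$

At the end the value is $k(1+c)\ge2m\ge\tau$, so it equals $\tau$ at some stage. If $c>1$, the matrix is positive throughout. If $c=1$, its largest eigenvalue on completing the first row is $2+2\sqrt{k-1}<2m-2<\tau$. It is therefore irreducible when $\tau$ is reached. This proves the claim.

If $3m\le n<4m$, take $k=n-2m$ and $c=\gamma$, as (13) permits, and apply Lemma 4.1.

If $n\ge4m$, take $k=m$ and $c=1$. Put $Q=\tau I-E-C\succeq0$ and

$$X=\rho E+\rho\operatorname{Diag}\bigl(Q,Q,Q,Q,(\tau-2)I_{n-4m}\bigr).$$

This matrix is feasible. Its inactive edges lie within the four copies of $Q$, at most one in each. Let $p_a$ be the positive kernel vector of $Q$, placed in copy $a$ and extended by zeros. All differences $p_a-p_{a'}$ lie in $\ker X$. So the symmetric part of $(p_1-p_2)(p_3-p_4)^T$ is a nonzero stress.

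For $H\in L(X)$, we have $p_a^THp_a+p_{a'}^THp_{a'}=0$ whenever $a\ne a'$. All four terms therefore vanish, and $H=0$. Thus $X$ is rigid. $\square$

**Example 1.** Let $\rho=0.08$. Since $12.5$ is not an algebraic integer, nondegeneracy holds for every target when $n\le20$. It fails on an open set for every $n\ge21$. For $\rho=0.1$, it fails on an open set for every $n\ge18$.

### (c) General patterns

Recall that the blocks of a graph are its maximal 2-connected subgraphs, its bridges and its isolated vertices.

**Theorem 4.3.** *For the bounds $|X_{ij}|\le\rho$, $ij\in\Gamma$, the following are equivalent.*

(i) *Each block of $\Gamma$ is a vertex, an edge, an odd cycle or $K_4$.*

(ii) *For all but finitely many $\rho\in(0,1)$, the solution is nondegenerate for every $G$.*

(iii) *The solution is nondegenerate for almost every $(\rho,G)\in(0,1)\times\mathcal S^n$.*

**Proof.** Put $\phi=\arccos\rho$. Clearly (ii) implies (iii).

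*(i) implies (ii).* Let $Y\ne0$ be a stress, and consider the graph formed by its nonzero off-diagonal entries. Choose an end block containing an edge. Let $v$ be its cut vertex, or any of its vertices if it has none.

The restrictions of $Y$ and $R$ to this block satisfy $Y'R'=e_vz^T$ for some $z$. Since $R'^TY'R'=x_vz^T$ is symmetric, $z$ is a multiple of $x_v$. Changing $Y'_{vv}$ therefore gives a stress supported on this block. The block is not a single edge, because the two vectors on an edge are independent. By (i), it is an odd cycle, a 4-cycle inside a $K_4$ of $\Gamma$, a $K_4$ minus an edge, or a $K_4$.

In the last case, $1/\rho$ is an eigenvalue of a Seidel matrix of order four. In the other cases, the equations $Y'R'=0$ at the vertices of degree two put all vectors of the block in one plane. Along each edge, the angle of the spanned line changes by $\pm\phi$ modulo $\pi$. An odd cycle, including a triangle in $K_4$ minus an edge, gives $j\phi\in\pi\mathbb Z$ for some $1\le j\le n$. On a 4-cycle inside a $K_4$, the four lines are distinct. All steps then have the same sign, so $4\phi\in\pi\mathbb Z$. Only finitely many $\rho$ arise.

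*(iii) implies (i).* Suppose that (i) fails. For every $\rho$ in some interval, we construct feasible unit vectors $x_i\in\mathbb R^r$ and a vertex set $\Lambda$ such that:

- all active edges lie within $\Lambda$;
- the vectors indexed by $\Lambda$ span $\mathbb R^r$;
- $X_{\Lambda\Lambda}$ is rigid and degenerate for the induced subgraph.

To see that this suffices, move the other vectors in small neighbourhoods on the unit sphere. Their Gram matrices form a semialgebraic set $M$ of degenerate feasible points, of dimension $(n-|\Lambda|)(r-1)$. Let $X\in M$ and $RD^T+DR^T\in L(X)$. Rigidity gives $D_\Lambda=R_\Lambda\Theta$ with $\Theta$ skew-symmetric. After subtracting $R\Theta$, the rows of $D$ in $\Lambda$ vanish, and each other row is orthogonal to its $x_i$. Thus $\dim L(X)\le\dim M$. Lemma 2.1(b) and Fubini's theorem then contradict (iii).

We will also use that each $A_sR$ is orthogonal to all infinitesimal rotations $R\Theta$. Hence a matrix of order $q$ and rank $r$ with more than $qr-\binom r2$ active constraints is degenerate.

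*Case 1: some block is neither complete nor an odd cycle.* Rubin's block lemma [8] states that such a block contains an even cycle $v_1\cdots v_q$ with at most one chord. If the chord splits it into even cycles, use one of those instead. We may thus assume that any chord joins $v_1$ to another vertex of odd index.

Let $\Lambda$ be the vertex set of the cycle, and take $r=2$ and $\phi<\pi/(4n)$. Place the even-indexed vertices at angle $0$, the vertex $v_1$ at $-\phi$, and the other odd-indexed vertices at $\phi$. Place the vertices outside $\Lambda$ at $3\phi,5\phi,\dots$.

Exactly the cycle edges are active. There are $2q>2q-1$ active constraints on $\Lambda$, giving degeneracy. Preserving them to first order forces equal angular velocities, giving rigidity.

*Case 2: all blocks are complete or odd cycles, and a largest complete block has $q\ge5$ vertices.* Let $\Lambda$ be its vertex set. It suffices to find rigid degenerate configurations for $K_q$, of a fixed rank, throughout an open interval of $\rho$. Indeed, every other block is $q$-colourable. Assign to its colours the vectors of the configuration for a slightly smaller $\rho$. Working outwards in the block tree, apply orthogonal maps to match the vectors at cut vertices. All edges outside $\Lambda$ are then inactive.

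If $q\ge6$, take $\tau$ slightly below $4$, so that $m=2$, and put $k=q-4$. As $\tau\uparrow4$, we have $T\to0$ and $\gamma\to1$ with $\gamma>1$. Hence

$$2+k(\gamma-1)<\tau<k(\gamma+1).$$

Raising entries as in Theorem 4.2 gives an admissible $C$ for which $C+\gamma E$ is positive with largest eigenvalue $\tau$. Lemma 4.1 applies.

If $q=5$, take $1/\sqrt5<\rho<1/2$ and define $\alpha,\beta\in(0,\pi)$ by

$$\cos\alpha=\frac\rho{1+\rho},\qquad\cos\beta=-\frac\rho{1-\rho}.$$

In $\mathbb R^3$, use the north pole and four unit vectors at height $\rho$, with longitudes $0,\alpha,\alpha+\beta,\beta$. Consecutive vectors among these four have inner products $\rho,-\rho,\rho,-\rho$.

The two remaining pairs have longitude separations $\beta-\alpha$ and $2\pi-\alpha-\beta$. We have $\pi/3<\alpha<2\pi/5$ and $4\pi/5<\beta<\pi$. Also $2\pi-2\beta<\alpha$, because $\cos2\beta>\cos\alpha$ is equivalent to $5\rho^2>1$. Both separations therefore lie in $(\alpha,\beta)$, so these two edges are feasible and inactive.

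There are $13>15-3$ active constraints, giving degeneracy. Consider a first-order motion that preserves them, and subtract a rotation so that the pole is fixed. The four edges at the pole fix the heights. The other four active edges force equal longitudinal velocities. The motion is thus a rotation, which proves rigidity. $\square$

**Remark 4.** When (i) fails, the proof gives an interval of bad values of $\rho$, which need not contain a prescribed small value. We do not classify the patterns for an individual $\rho$. Theorems 3.1 and 3.4 apply to every $\rho$.
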